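# Decision Tree Learning beyond Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down greedy induction is the standard way to build a decision tree. For general targets, the size of the tree built by influence-based splitting has been bounded under the uniform distribution (Blanc et al., ITCS 2020) and under product distributions (Soltani Moakhar et al., ICML 2026). Both analyses need independent features. We show that the same algorithm succeeds on correlated features, and we locate the point at which it fails.

On every Ising model of spectral width below 1, however dense and however biased, the algorithm builds an $\epsilon$-approximating tree of size $\exp(\mathrm{poly}(\Delta/\epsilon))$, where $\Delta$ is the average depth of the target. On bounded-degree Ising models below the tree uniqueness threshold, it builds a tree of size $s^{\tilde O(\log s)}$ for size-$s$ targets and constant $\epsilon$. Both thresholds are sharp: beyond either one, a target of depth $O(\log^2 n)$ can force $2^{\Omega(n)}$ leaves. For continuous features with a Gaussian copula, a greedy variant with threshold splits has a size bound whose exponent is nearly linear in the condition number. The proofs rest on three new inequalities that extend the theorem "every decision tree has an influential variable" to these distributions, with no monotonicity assumption.

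## 1 Introduction

Decision trees are among the most widely used models in machine learning. Their learnability has been studied for decades, for example by Ehrenfeucht and Haussler (1989), Kearns and Mansour (1999) and Blanc et al. (2022). In practice trees are grown greedily, and a central goal of the theory is to explain when greedy growth yields a small tree.

Blanc et al. (2020a) gave such an explanation for influence-based splitting under the uniform distribution. Soltani Moakhar et al. (2026) extended it to product distributions on the Boolean cube in order to model real data more closely, and they asked for a further extension to continuous features.

The largest remaining gap is independence. Real features are correlated, and correlation is exactly the setting in which importance scores are least trusted. A group of redundant features can determine the label while each member looks irrelevant. We ask how much correlation greedy splitting can tolerate.

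### 1.1 The Greedy Heuristic and Influence-Based Splitting

Draw independent samples $x,x'\sim\mu$, and let $x^{(i)}$ be $x$ with its $i$-th feature taken from $x'$. The sample-based algorithm of Soltani Moakhar et al. (2026) repeatedly splits the leaf $l$ on the feature $i$ that approximately maximize

$$\mathrm{Score}(l,i)=\Pr\big[x\text{ reaches }l\text{ and }f(x)\ne f(x^{(i)})\big].\tag{1}$$

This is a leafwise form of permutation importance (Breiman, 2001). It makes sense for every $\mu$, and estimating it requires no model of $\mu$.

The existing analyses, however, depend on the OSSS inequality of O'Donnell et al. (2005). Under a product distribution, it says that a tree of average depth $\Delta$ has a feature of influence at least $\mathrm{Var}(f)/\Delta$. Its proof resamples the tested features one at a time while leaving the others unchanged, and that step needs independence.

### 1.2 Our Contributions

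Throughout, $f$ is computed by a decision tree of size $s\ge2$, depth $D$ and average depth $\Delta$, and $0<\epsilon\le 1/2$. An *Ising model* is a distribution $\mu(x)\propto\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$ on $\{\pm1\}^n$ with $J$ symmetric. Its *spectral width* is $\lambda_{\max}(J)-\lambda_{\min}(J)$.

**Theorem 1.1 (Dense Correlations).** *Let $\mu$ be an Ising model of spectral width $\lambda<1$, with an arbitrary field $h$. The greedy heuristic (Algorithm 1) returns a tree of error at most $\epsilon$ and size at most*

$$\exp\left(4\Delta\Big(\frac{4\Delta}{(1-\lambda)\epsilon^2}\Big)^{\frac{1+\lambda}{1-\lambda}}\right).$$

The bound does not depend on $n$. For balanced targets and fixed $\lambda,\epsilon$, it is quasi-polynomial in $s$. Product distributions are the case $\lambda=0$.

The theorem assumes no sparsity, no summability of correlations and no lower bound on conditional probabilities. For example, it covers the Sherrington–Kirkpatrick spin glass at inverse temperature below $1/4$, where $\sum_j|J_{ij}|$ is of order $\sqrt n$.

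For sparse models we obtain a nearly optimal bound. The hypotheses are defined in Section 3.

**Theorem 1.2 (Sparse Correlations).** *Let $\mu$ be $(k,L)$-mixing and $b$-bounded. There is $C=C(k,L,b)$ such that Algorithm 1 returns a tree of error at most $\epsilon$ and size at most*

$$s^{\,C\log(s/\epsilon)\,\log(1/\epsilon)\,\log^C((\log s)/\epsilon)}.$$

*This applies to the Ising model with coupling $\beta$ and a fixed uniform field on every graph of maximum degree $k\ge3$, whenever $(k-1)\tanh|\beta|<1$.*

Apart from the last factor in the exponent, this is the bound of Blanc et al. (2020a) for the uniform distribution. They show that $s^{\tilde\Omega(\log s)}$ is already necessary there.

Neither threshold can be moved.

**Theorem 1.3 (Sharpness).** *Fix either (a) $\lambda>1$, or (b) $k\ge3$ and $\beta$ with $(k-1)\tanh\beta>1$. For infinitely many $n$ there are a target of depth $O(\log^2n)$ and a zero-field Ising model on which Algorithm 1 needs $2^{n/3}$ leaves to reach error $1/8$, even if its output is pruned. In case (a) the model has spectral width $\lambda$. In case (b) it has coupling $\beta$ and maximum degree at most $k$.*

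Finally, we treat continuous features. A distribution on $\mathbb R^n$ has a *Gaussian copula* if increasing transformations of its coordinates turn it into $N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Trees now branch on tests $x_i<\theta$.

**Theorem 1.4 (Continuous Features).** *Let $\mu$ have a Gaussian copula with condition number $\chi=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. With a resolution $q=\mathrm{poly}(\chi D/\epsilon)$, the greedy heuristic with threshold splits (Algorithm 2) returns a tree of error at most $\epsilon$ and size*

$$\exp\Big(O\big(\chi D^5\epsilon^{-3}\log^2(\chi D/\epsilon)\big)\Big).$$

The case $\chi=1$ consists of all product distributions with continuous marginals, the setting proposed by Soltani Moakhar et al. (2026).

### 1.3 Broader Context

The backtracking algorithm of Ehrenfeucht and Haussler (1989) learns Boolean decision trees in time $n^{O(\log s)}$ under every distribution. Blanc et al. (2022) achieve almost polynomial time under the uniform distribution. We do not improve these running times. Our subject is the greedy method, which commits to each split after inspecting one statistic. To our knowledge, Theorems 1.1, 1.2 and 1.4 are its first dimension-free size guarantees for general decision tree targets on correlated features.

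## 2 Related Works

**Greedy induction.** Kearns and Mansour (1999) analyze impurity-based splitting under any distribution, but they assume that a useful split exists at every node. Proving that such a split exists is our main task. Blanc et al. (2020b) handle monotone targets on real-valued product distributions. We borrow their use of dyadic quantiles. Our Boolean potential function is that of Blanc et al. (2020a) and Soltani Moakhar et al. (2026).

**OSSS without independence.** Duminil-Copin et al. (2019) extend OSSS to increasing functions under monotonic measures. Panagiotis and Veitch (2026) give a version for real-valued spin models, and van den Berg and Don (2022) treat increasing events on subsets of fixed size. The inequality of Duminil-Copin et al. is stated in terms of $\mathrm{Cov}(f,x_i)$, which can vanish for every $i$ when $f$ is not monotone.

**Influences in mixing measures.** Koehler et al. (2024) prove the KKL and Talagrand inequalities under essentially the hypotheses of Theorem 1.2. Chen et al. (2026) prove them under a Dobrushin condition with bounded marginals. For a decision tree, these inequalities give a feature of influence $\exp(-O(\Delta/\mathrm{Var}f))$. Our bounds are inverse polynomial. Koehler et al. also observe that influences can be exponentially small at low temperature, and our lower bound uses this effect.

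**Techniques.** Writing a Gibbs sample as a local function of independent randomness is a known device. It appears in percolation together with OSSS (Alves et al., 2021), and in learning $\mathsf{AC}^0$ (Chandrasekaran et al., 2026; Feng et al., 2026). We also use:

- the decomposition of Ising models into product measures (Bauerschmidt and Bodineau, 2019);
- stochastic localization and entropic stability (Eldan, 2013; Chen and Eldan, 2022);
- the moving-exponent method for hypercontractivity (Gross, 1975; Neveu, 1976);
- the layered multishift coupling (Wilson, 2000) and the Maurey–Pisier rotation argument (Pisier, 1986).

## 3 Preliminaries

**Setting.** The target $f$ maps $\{\pm1\}^n$ or $\mathbb R^n$ to $\{0,1\}$. The learner can draw samples from $\mu$ and query $f$. We fix a tree $T$ computing $f$. Boolean distributions have full support, and Boolean trees never test a feature twice on a path. We write $\log$ for the base-2 logarithm.

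**Notation.** The *size* of a tree is its number of leaves. A *bare tree* $T^\circ$ has unlabeled leaves. Its *completion* gives each leaf its majority label, and $\mathrm{error}(T^\circ)$ is the error of that labeling. A leaf $l$ has mass $p_l$ and conditional distribution $\mu_l$.

Let $\delta_i$ be the probability that $T$ tests feature $i$, so that $\sum_i\delta_i\le\Delta$. Define

$$\mathrm{Inf}_i=\mathbb E\,\mathrm{Var}(f\mid x_{-i}),\qquad \tau=\max_i\mathrm{Inf}_i\le\tfrac14 .$$

For $B\subseteq[n]$, let $Q_B(x)$ indicate that $T$ tests some feature of $B$ on input $x$, and let

$$G_B=\big(f-\mathbb E_\mu[f\mid x_{B^c}]\big)^2 .$$

If $Q_B(x)=0$, then $x_{B^c}$ determines $f$. Hence $0\le G_B\le Q_B$. Taking $B=\{i\}$ gives $\mathrm{Inf}_i\le\delta_i$.

We write $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. For $F>0$, differentiation gives

$$\frac{d}{dq}\ln\|F\|_q=\frac{\mathrm{Ent}(F^q)}{q^2\,\mathbb EF^q}.\tag{2}$$

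**Sparse models.** A *pinning* of a Boolean distribution $\mu$ is the conditional law of the remaining features after some features, possibly none, are fixed. We call $\mu$ *$b$-bounded* if $\mu(x_i\mid x_{-i})\ge b$ for all $x$ and $i$. We call it *$(k,L)$-mixing*, where $L\ge1$, if two conditions hold:

1. There is a graph of maximum degree at most $k$ such that the law of $x_i$ given $x_{-i}$ depends only on the neighbors of $i$.
2. Every pinning $\nu$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\nu(g^2)\le L\sum_i\mathbb E_\nu\mathrm{Var}_\nu(g\mid x_{-i})$ for all $g$.

Expanding the second condition around constant functions gives the Poincaré inequality

$$\mathrm{Var}_\nu(g)\le\frac L2\sum_i\mathbb E_\nu\mathrm{Var}_\nu(g\mid x_{-i}).\tag{3}$$

Every $b$-bounded, $\eta$-spectrally independent spin system of degree $k$ is $(k,L)$-mixing with $L=L(k,b,\eta)$. Indeed, its pinnings satisfy approximate tensorization of entropy (Chen et al., 2021; Blanca et al., 2022, Theorem 1.7), and the two-point log-Sobolev inequality then applies at each site. Ising models with $(k-1)\tanh|\beta|<1$ are spectrally independent (see Chen et al., 2021). This gives the last sentence of Theorem 1.2.

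**Lemma 3.1 (O'Donnell et al., 2005).** *Let $\omega_1,\dots,\omega_n$ be independent and finitely valued. Suppose $F(\omega)\in\{0,1\}$ is computed by an adaptive procedure that reads $\omega_v$ with probability $\delta_v$. Then*

$$\mathrm{Var}(F)\le\sum_v\delta_v\,\mathbb E\,\mathrm{Var}(F\mid\omega_{-v}).$$

## 4 Main Theoretical Results

We state the algorithm and the three influence inequalities, and then derive the size bounds from them.

### 4.1 The Top-Down Greedy Algorithm

Scores are given by (1), with $i$ ranging over the features not tested on the way to $l$. Following Soltani Moakhar et al. (2026), we allow a factor of 4 in the choice of split.

> **Algorithm 1.** Start with a one-leaf tree $T^\circ$. While $\mathrm{error}(T^\circ)>\epsilon$, choose a pair $(l,i)$ whose score is at least a quarter of the largest score, and split $l$ on $x_i$. Return the completion of $T^\circ$.

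### 4.2 Influential Variables under Correlation

**Theorem 4.1 (Spectral Condition).** *For an Ising model of spectral width at most $\lambda<1$,*

$$\mathrm{Var}(f)\le\frac1{1-\lambda}\sum_i(\delta_i\,\mathrm{Inf}_i)^{\frac1{1+\lambda}}\le\frac{\Delta}{1-\lambda}\,\tau^{\frac{1-\lambda}{1+\lambda}}.$$

At $\lambda=0$, the first inequality is exactly OSSS.

**Theorem 4.2 (Sparse Models).** *Let $\mu$ be $(k,L)$-mixing, and let $K=4L(k+1)^5$. For every $0<\gamma\le1/2$,*

$$\mathrm{Var}(f)\le3L\,(2/\gamma)^K\,\Delta\,\tau^{1-\gamma}.$$

Taking $\gamma=1/\ln(e^2/\tau)$ gives $\mathrm{Var}(f)=O(\Delta\,\tau\log^K(1/\tau))$.

**Theorem 4.3 (Gaussian Features).** *Suppose some of the features form a Gaussian vector whose covariance has condition number at most $\chi$. Suppose the other features are independent of this vector and of each other. Then*

$$\mathrm{Var}(f)^2\le16\,\chi\,\Delta^3\,\tau\ln(1/\tau).$$

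*Proof ideas; the full proofs are in Appendices A.1–A.3.* For the first two theorems, we condition on a hidden variable that makes the remaining randomness independent, and we apply OSSS. This is not enough by itself, because the influential feature may change with the hidden variable. We prove that the conditioning is hypercontractive. As a result, a feature that is rarely tested and rarely influential seldom becomes both.

For Gaussians, hypercontractivity would put $\chi$ in the exponent of $\tau$. We instead run the OSSS hybrid argument on the hidden variable, erasing after each test the information which that test revealed.

### 4.3 Proof of Theorems 1.1 and 1.2

Let $\tau_l$ be the largest influence under $\mu_l$. Let $\Delta_l$ be the expected number of features that $T$ tests under $\mu_l$, not counting those fixed by $l$. Define

$$\mathrm{cost}(T^\circ)=\sum_{l,i}\mathrm{Score}(l,i).$$

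The first two lemmas hold for every distribution.

**Lemma 4.4 (Score Dominates Influence).** $\max_i\mathrm{Score}(l,i)\ge p_l\tau_l$.

*Proof.* Condition on reaching $l$ and on $x_{-i}$, and let $a$ be the conditional mean of $f(x)$. The bits $f(x)$ and $f(x^{(i)})$ are now independent. They therefore differ with probability at least $\min(a,1-a)\ge a(1-a)$. Average over $x_{-i}$. ∎

**Lemma 4.5 (Cost Reduction).** *The initial cost is at most $\Delta$. Splitting $l$ on $x_i$ lowers the cost by $\mathrm{Score}(l,i)$.*

*Proof.* If $f(x)\ne f(x^{(i)})$, then $T$ tests $i$ on $x$. This proves the first claim. For $i'\ne i$, the scores of $i'$ at the two children add up to $\mathrm{Score}(l,i')$, while the term for $(l,i)$ disappears. ∎

**Lemma 4.6 (Bounded Distributions).** *Let $\mu$ be $b$-bounded. Put $d=(\ln s)/b$, $R=\lceil\ln(s/\epsilon)/b\rceil$ and $W=(R+1)/b$. Then $\Delta_l\le d$ at every leaf. Moreover, if $\mathrm{error}(T^\circ)>\epsilon$, then $\mathrm{cost}(T^\circ)\le W\cdot\mathrm{error}(T^\circ)$.*

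*Proof.* Under $\mu_l$, each test of an unfixed feature has conditional entropy at least $-\ln(1-b)\ge b$. The leaf of $T$ that is reached has entropy at most $\ln s$. The chain rule gives $\Delta_l\le d$.

Next, $\mathrm{Score}(l,i)$ is at most the total mass of the cube edges in direction $i$ that lie in $l$ and on which $f$ is not constant. Each such edge has one endpoint that the completion misclassifies. This endpoint carries at least a $b$ fraction of the edge's mass, and $T$ tests $i$ on it. Hence

$$\mathrm{cost}(T^\circ)\le b^{-1}\,\mathbb E\big[\mathbf 1\{x\text{ is misclassified}\}\cdot\mathrm{depth}_T(x)\big].$$

The expected number of tests at depth $R$ or more is at most $s(1-b)^R\le\epsilon$. So the expectation above is at most $R\cdot\mathrm{error}(T^\circ)+\epsilon$. ∎

**Lemma 4.7 (From Influence to Size).** *Let $A,\kappa\ge1$, and suppose $\mathrm{Var}_{\mu_l}(f)\le A\Delta_l\tau_l^{1/\kappa}$ at every possible leaf $l$. Then the output of Algorithm 1 satisfies*

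$$\ln(\mathrm{size})\le4\Delta\,(4A\Delta/\epsilon^2)^\kappa.\tag{4}$$

*If $\mu$ is $b$-bounded, it also satisfies*

$$\ln(\mathrm{size})\le8MW\ln(1/\epsilon),\qquad\text{where }M=2Ad\,(2Ad/\epsilon)^{\kappa-1}.\tag{5}$$

*Proof.* Consider step $j$, at which the tree has $j$ leaves and error above $\epsilon$. Let $\sigma$ be the largest score. The conditional error at a leaf is at most twice the conditional variance, and so at most $2A\Delta_l\tau_l^{1/\kappa}$. By Jensen's inequality and Lemma 4.4,

$$\sum_lp_l\tau_l^{1/\kappa}\le\Big(\sum_lp_l\tau_l\Big)^{1/\kappa}\le(j\sigma)^{1/\kappa}.$$

*Proof of (4).* Conditioning can increase the average depth, but $\sum_lp_l\Delta_l\le\Delta$. Leaves with $\Delta_l>\Delta/\epsilon$ therefore have mass at most $\epsilon$, and they contribute error at most $\epsilon/2$. The other leaves give

$$\epsilon/2\le2A(\Delta/\epsilon)(j\sigma)^{1/\kappa}.$$

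So step $j$ lowers the cost by at least $\frac1{4j}\big(\epsilon^2/(4A\Delta)\big)^\kappa$. The total decrease is at most $\Delta$, and the sum of $1/j$ over all steps is at least $\ln(\mathrm{size})$. This proves (4).

*Proof of (5).* Now $\mathrm{error}(T^\circ)\le2Ad(j\sigma)^{1/\kappa}$. Since the error exceeds $\epsilon$, this gives $j\sigma\ge\mathrm{error}(T^\circ)/M$.

Let $\Phi=\mathrm{cost}(T^\circ)+W\epsilon$. By Lemma 4.6, $\Phi\le2W\cdot\mathrm{error}(T^\circ)\le W$ before every step. Hence step $j$ multiplies $\Phi$ by at most $1-1/(8MWj)$. Since $\Phi$ never falls below $W\epsilon$, we obtain (5). ∎

*Proof of Theorem 1.1.* Pinning replaces $J$ by a principal submatrix and changes the field, so it does not increase the spectral width. By Theorem 4.1, we can apply (4) with $A=1/(1-\lambda)$ and $\kappa=(1+\lambda)/(1-\lambda)$. ∎

*Proof of Theorem 1.2.* Pinnings of $\mu$ are $(k,L)$-mixing. Apply Theorem 4.2 with $\gamma=1/\ln(e^2d/\epsilon)$, so that $A=3L(2/\gamma)^K$ and $\kappa=1/(1-\gamma)\le1+2\gamma$. Since $(2/\gamma)^\gamma\le2$,

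$$(2Ad/\epsilon)^{\kappa-1}\le6L\,4^Ke^2.$$

Thus $M=O(d\ln^K(e^2d/\epsilon))$ and $W=O(\log(s/\epsilon))$. Substitute these into (5). ∎

### 4.4 Proof of Theorem 1.3

Beyond either threshold, a block of features can store one bit so redundantly that no single feature appears to matter. The following bottleneck is standard (see Gerschenfeld and Montanari, 2007). Appendix A.4 proves the form we need.

**Lemma 4.8 (Redundant Block).** *In either case of Theorem 1.3, there is $c>0$ such that for every large even $N$, some zero-field Ising model $\nu$ of the stated type on $\{\pm1\}^N$ satisfies $\nu(|\sum_iz_i|\le2)\le e^{-cN}$.*

*Proof of Theorem 1.3.* For large $m$, choose an even $N=\Theta(m)$ with $e^{-cN}<2^{-m}/8$. Let $g(z)=\mathrm{sign}(\sum_iz_i+z_1/2)$. This function is odd, so it is unbiased under $\nu$. Changing one coordinate can change $g(z)$ only if $|\sum_iz_i|\le2$.

The features consist of $m$ independent blocks $z^1,\dots,z^m\sim\nu$, together with independent uniform *data bits* $w_a$ indexed by $a\in\{\pm1\}^m$. This is an Ising model of the stated type on $n=2^m+mN$ features. Let $f$ indicate that $w_{(g(z^1),\dots,g(z^m))}=1$. It has a tree of depth $mN+1=O(\log^2n)$.

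Suppose that the path to a leaf $l$ tests only data bits, and not all of them. An untested data bit has score $p_l2^{-m}/2$. A block feature has score at most $p_le^{-cN}$, which is less than a quarter of that. By induction, every split at depth less than $2^m$ is on a data bit.

At a leaf of depth at most $2^{m-1}$, the addressed bit is untested with probability at least $1/2$. The conditional error there is at least $1/4$. So error $1/8$ requires at least half of the mass to pass through nodes of depth $2^{m-1}$.

Each such node has mass $2^{-2^{m-1}}$, so there are at least $2^{2^{m-1}-1}\ge2^{n/3}$ of them. The same count applies to any tree obtained by collapsing subtrees into leaves. ∎

### 4.5 Threshold Splits and Proof of Theorem 1.4

Threshold trees are invariant under increasing transformations of the features. We therefore take $\mu=N(0,\Sigma)$ with unit diagonal, so that $\|\Sigma^{-1}\|\le\chi$.

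The *level-$r$ intervals* are the $2^r$ consecutive intervals of standard Gaussian measure $2^{-r}$. A leaf $l$ is now a box, and $h_i(l)$ counts how often feature $i$ was selected on the way to $l$. In (1), every feature is eligible, and the new value of $x_i$ is drawn from its marginal restricted to the $i$-th side of $l$. Lemma 4.4 holds with the same proof.

> **Algorithm 2** (integer resolution $q$). Start with one leaf. While $\mathrm{error}(T^\circ)>\epsilon$, perform a *round*. At every leaf $l$, select a feature $i$ whose score is at least a quarter of the largest score at $l$.
>
> - If $h_i(l)=0$, cut the $i$-th side of $l$ at all points of $\frac1q\mathbb Z\cap[-q,q]$.
> - Otherwise, cut it along the level-$(h_i(l)+1)$ intervals.
>
> Return the completion of $T^\circ$.

The first cut includes the median $0$. Hence the $i$-th side of $l$ always lies in a single level-$h_i(l)$ interval, and each later cut produces one or two pieces. After $m$ rounds there are at most $(4q^2)^m$ leaves.

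A threshold split need not remove the influence of a feature, so we need a new potential. It counts the binary digits of $x$ that $T$ needs and that $T^\circ$ has not yet read.

**Lemma 4.9 (Total Score).** *The scores of all pairs selected by Algorithm 2 add up to at most $3D^2$.*

*Proof.* Let $\ell_i(x)$ be the least $r$ such that the level-$r$ interval of $x_i$ contains none of the thresholds that $T$ applies to feature $i$ on input $x$. Consider the potential

$$\mathbb E\sum_i\big(\ell_i(x)-h_i(l(x))\big)_+,$$

where $l(x)$ is the leaf of $T^\circ$ containing $x$.

Selecting $(l,i)$ lowers the potential by $\Pr[x\in l,\ \ell_i(x)>h_i(l)]$. This is at least $\mathrm{Score}(l,i)$. Indeed, if $\ell_i(x)\le h_i(l)$, then moving $x_i$ within $l$ does not change the path of $x$ in $T$.

Let $v$ range over the fewer than $2^D$ internal nodes of $T$, and let $p_v$ be the mass of $v$. The probability that $x$ reaches $v$ and that the tested feature shares a level-$r$ interval with the threshold of $v$ is at most $\min(p_v,2^{-r})$. So the initial potential is at most

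$$\sum_v\sum_{r\ge0}\min(p_v,2^{-r})\le\sum_v\big(Dp_v+2^{1-D}\big)\le D^2+2\le 3D^2.\qquad∎$$

Call a leaf *good* if the side of every selected feature lies in $[-q,q]$. All those sides then have length at most $1/q$.

**Lemma 4.10 (Good Leaves Are Nearly Gaussian).** *Let $l$ be a good leaf after $m$ rounds. Then $\mu_l$ is within total variation distance $\sqrt{\chi m}/q$ of a distribution $\tilde\mu$ that satisfies the hypothesis of Theorem 4.3.*

*Proof.* Let $S$ be the set of selected features, and let $V$ be its complement. Fix a point $c$ in the projection of $l$ onto $S$, and put $\xi=x_S-c$. Then $|\xi|^2\le m/q^2$ on $l$.

Under $\mu_l$, the density of $x_S$ on the box is proportional to

$$\exp\big(-\langle\Sigma_{SS}^{-1}c,\xi\rangle-\tfrac12\langle\xi,\Sigma_{SS}^{-1}\xi\rangle\big).$$

Define $\tilde\mu$ by dropping the quadratic term, which makes the features in $S$ independent, and by drawing $x_V$ independently from its law given $x_S=c$. With $\Theta=\Sigma^{-1}$, this law has covariance $(\Theta_{VV})^{-1}$, whose condition number is at most $\chi$.

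The dropped term has a fixed sign and absolute value at most $\chi m/(2q^2)$. So the marginals on $S$ have relative entropy at most $\chi m/(2q^2)$. Given $x_S$, the two laws of $x_V$ have relative entropy

$$\tfrac12\langle\xi,\Theta_{SV}(\Theta_{VV})^{-1}\Theta_{VS}\,\xi\rangle\le\tfrac12\langle\xi,\Theta_{SS}\,\xi\rangle\le\chi m/(2q^2).$$

The chain rule and Pinsker's inequality finish the proof. ∎

*Proof of Theorem 1.4.* Put $M=4096\chi D^3/\epsilon^2$ and $q=\lceil M^4\rceil$. Suppose that the error still exceeds $\epsilon$ after $m\le M^2$ rounds.

The tree uses at most $(4q^2)^m$ features. So the leaves that are not good have mass at most $2(4q^2)^me^{-q^2/2}\le\epsilon/2$. Conditional errors are at most $1/2$. It follows that the good leaves of conditional error at least $\epsilon/4$ contribute error at least $\epsilon/2$, and thus have mass at least $\epsilon$.

At such a leaf, $\mathrm{Var}_{\mu_l}(f)\ge\epsilon/8$, and Lemma 4.10 gives a distribution $\tilde\mu$ within distance $M^{-2}$. The variance and each influence are infima of expectations of $[0,1]$-valued squared errors. So they change by at most $M^{-2}$ when we pass between $\mu_l$ and $\tilde\mu$.

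In particular, $\mathrm{Var}_{\tilde\mu}(f)\ge\epsilon/16$. Theorem 4.3 shows that the largest influence $\tilde\tau$ under $\tilde\mu$ satisfies $\tilde\tau\ln(1/\tilde\tau)\ge1/M$. Hence $\tilde\tau\ge1/(2M\ln M)$, and so $\tau_l\ge1/(4M\ln M)$.

By Lemma 4.4, the next round selects a total score of at least $\epsilon/(16M\ln M)$. By Lemma 4.9, there are at most $48D^2M\ln M/\epsilon<M^2$ rounds. Each multiplies the size by at most $4q^2$, which gives the stated bound. ∎

## 5 Algorithmic Implications and Practical Implementation

Algorithm 1 can be run from samples and label queries without knowing $s$, $\Delta$ or any parameter of $\mu$. Let $\rho$ be the allowed failure probability.

### 5.1 Selecting a Split

At step $j$, keep a counter for each pair $(l,i)$. Repeatedly draw $x,x'\sim\mu$, and increment every counter whose event in (1) occurs. Select a pair whose counter is the first to reach $H=\lceil18\ln(8j^3n/\rho)\rceil$.

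Let $\sigma$ be the largest score, and consider the first $\lceil2H/\sigma\rceil$ draws. The best counter has mean at least $2H$, so it fails to reach $H$ with probability at most $e^{-H/4}$. A counter with score below $\sigma/4$ has mean at most $2H/3$, so it reaches $H$ with probability at most $e^{-H/18}$.

The selection is therefore valid, and uses $O(H/\sigma)$ draws, except with probability $\rho/(4j^2)$.

### 5.2 Labeling, Stopping and Runtime

We use the labeling and stopping tests of Soltani Moakhar et al. (2026, Section 5.3). They rely only on Hoeffding's inequality, so they hold for every $\mu$. They take $O((j+\log(1/\rho))/\epsilon^2)$ samples at step $j$. With probability at least $1-\rho/2$, they stop once $\mathrm{error}(T^\circ)\le\epsilon/2$ and never accept a tree of error above $\epsilon$.

Thus Theorems 1.1 and 1.2 hold for the sample-based algorithm with probability at least $1-\rho$, with $\epsilon/2$ in the size bounds. By the lower bounds on $\sigma$ in the proof of Lemma 4.7, the running time is polynomial in the size bound, $n$, $1/\epsilon$ and $\log(1/\rho)$.

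## 6 Conclusion

The guarantees for influence-based splitting do not require independent features. On Ising models they persist up to spectral width 1, and on bounded-degree graphs up to the tree uniqueness threshold. Beyond either point the greedy tree can be exponentially large. With threshold splits, greedy growth also succeeds on well-conditioned Gaussian copulas.

## 7 Limitations

Our algorithms use label queries and split by permutation importance. The results do not apply to Gini or entropy gain, which already fail on parities of independent bits. Algorithm 2 is analyzed with the marginal distributions known and the scores available up to a constant factor.

Theorem 1.3 is a worst-case statement, so particular models may behave well beyond the thresholds. We do not treat the critical points themselves. The exponent in Theorem 1.1 diverges as $\lambda\to1$.

## 8 Future Direction

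We do not know whether $\mathrm{Var}(f)\le C\Delta\tau$ holds under the hypotheses of Theorems 4.1–4.3, with $C$ depending only on the parameters of the model. It is also open whether the almost polynomial algorithm of Blanc et al. (2022) extends to these distributions. Their pruning argument discards features of low influence, but under correlation such a feature may still be a useful hint about other features.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4.1 (Spectral Condition)

Adding a multiple of the identity to $J$ does not change $\mu$, so we assume $0\preceq J\preceq\lambda I$. We write $\pi(F)$ for $\mathbb E_\pi F$. The first lemma is known (Bauerschmidt and Bodineau, 2019; Chen and Eldan, 2022), and we include its short proof.

**Lemma A.1.** *Let $\pi$ be an Ising model with interaction matrix $0\preceq A\preceq aI$, where $a<1$, and with any field. For every $F>0$,*

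$$|\mathrm{Cov}_\pi(F,x)|^2\le\frac2{1-a}\,\pi(F)\,\mathrm{Ent}_\pi(F).$$

*Proof.* Let $z=A^{1/2}x+g$, with $g$ an independent standard Gaussian vector. Given $z$, the features are independent with means $\tanh(h_i+(A^{1/2}z)_i)$. The density of $z$ is proportional to

$$e^{-|z|^2/2}\prod_i\cosh\big(h_i+(A^{1/2}z)_i\big).$$

It is $(1-a)$-strongly log-concave, so it has Poincaré constant at most $1/(1-a)$.

The map $z\mapsto\mathbb E[\langle u,x\rangle\mid z]$ is $\sqrt a\,|u|$-Lipschitz. The law of total variance gives

$$\mathrm{Var}_\pi\langle u,x\rangle\le|u|^2+\frac{a|u|^2}{1-a}=\frac{|u|^2}{1-a}.$$

This holds for every field, so it bounds the Hessian of the logarithmic moment generating function everywhere. Hence $\ln\pi(e^{\langle u,x-\pi(x)\rangle})\le|u|^2/(2(1-a))$. The variational formula for entropy now gives

$$\frac{\langle u,\mathrm{Cov}_\pi(F,x)\rangle}{\pi(F)}\le\frac{\mathrm{Ent}_\pi(F)}{\pi(F)}+\frac{|u|^2}{2(1-a)}.$$

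Optimize over $u$. ∎

Let $x\sim\mu$, let $B_t$ be an independent Brownian motion, and put $y_t=tJ^{1/2}x+B_t$ for $0\le t\le1$. The law of $x$ given $(y_r)_{r\le t}$ is

$$\mu_t(x)\propto\mu(x)\exp\big(\langle y_t,J^{1/2}x\rangle-\tfrac t2\langle x,Jx\rangle\big).$$

This is an Ising model with interaction matrix $(1-t)J$. In particular, $\mu_1$ is a product distribution. The stochastic localization equation (Eldan, 2013; El Alaoui and Montanari, 2022) states that there is a Brownian motion $W_t$ such that, for every $F$,

$$d\mu_t(F)=\langle J^{1/2}\mathrm{Cov}_{\mu_t}(F,x),\,dW_t\rangle.$$

**Lemma A.2 (Hypercontractivity).** *For every $F\ge0$, we have $\mathbb E[\mu_1(F)^2]\le\|F\|_{L^{1+\lambda}(\mu)}^2$.*

*Proof.* By continuity, assume $F>0$. Put

$$q=q(t)=1+(1-t)\lambda,\qquad M_t=\mu_t(F^q),\qquad Y_t=M_t^{2/q},\qquad v_t=J^{1/2}\mathrm{Cov}_{\mu_t}(F^q,x).$$

Lemma A.1 with $a=(1-t)\lambda=q-1$ gives

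$$(2-q)|v_t|^2\le2\lambda M_t\,\mathrm{Ent}_{\mu_t}(F^q).$$

By (2) and Itô's formula, the drift of $Y_t$ is

$$\frac{Y_t}{q^2}\left(-2\lambda\frac{\mathrm{Ent}_{\mu_t}(F^q)}{M_t}+(2-q)\frac{|v_t|^2}{M_t^2}\right)\le0.$$

Since $Y_t$ is bounded, it is a supermartingale. The inequality $\mathbb EY_1\le Y_0$ is the claim. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 to $1+\eta(f-\mathbb Ef)$, and compare the terms of order $\eta^2$ as $\eta\to0$. This gives $\mathrm{Var}(\mu_1(f))\le\lambda\mathrm{Var}(f)$. By the law of total variance,

$$(1-\lambda)\mathrm{Var}(f)\le\mathbb E\,\mathrm{Var}_{\mu_1}(f).$$

Write $Q_i,G_i$ for $Q_{\{i\}},G_{\{i\}}$. Under $\mu_1$, the tree tests feature $i$ with probability $\mu_1(Q_i)$. The influence of $i$ under $\mu_1$ is the least mean squared error of a predictor of $f$ from $x_{-i}$. Since $\mathbb E_\mu[f\mid x_{-i}]$ is one such predictor, this influence is at most $\mu_1(G_i)$.

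Lemma 3.1, Cauchy–Schwarz and Lemma A.2 now give

$$\mathbb E\,\mathrm{Var}_{\mu_1}(f)\le\sum_i\mathbb E[\mu_1(Q_i)\mu_1(G_i)]\le\sum_i\|Q_i\|_{1+\lambda}\|G_i\|_{1+\lambda}\le\sum_i(\delta_i\mathrm{Inf}_i)^{\frac1{1+\lambda}}.$$

The last step uses $0\le G_i\le Q_i\le1$. Finally, $\mathrm{Inf}_i\le\delta_i$ shows that the $i$-th term is at most $\delta_i\,\mathrm{Inf}_i^{(1-\lambda)/(1+\lambda)}$. ∎

### A.2 Proof of Theorem 4.2 (Sparse Models)

All norms are taken under $\mu$. Set

$$p=\frac2{2-\gamma}\le\frac43,\qquad t=4L\ln\frac1{p-1}\le4L\ln\frac2\gamma .$$

Give each feature an independent Poisson clock of rate 1. The *schedule* $v_1,\dots,v_N$ lists, in order, the clocks that ring during $[0,t]$. Write $E_vF=\mathbb E_\mu[F\mid x_{-v}]$, and define the random operator $P=E_{v_N}\cdots E_{v_1}$.

We will condition on the schedule. So we need hypercontractivity of $P$ itself, which is stronger than hypercontractivity of its average.

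**Lemma A.3.** *For every $F\ge0$, with expectations taken over the schedule,*

$$\mathbb E\,\mathrm{Var}(PF)\le\tfrac12\mathrm{Var}(F)\qquad\text{and}\qquad\mathbb E\|PF\|_2^4\le\|F\|_p^4.$$

*Proof.* Let $F_u$ be the result of applying the operators whose clocks ring by time $u$. A ring of $v$ lowers $\mathrm{Var}(F_u)$ by $\mathbb E_\mu\mathrm{Var}(F_u\mid x_{-v})$. By (3),

$$\mathbb E\,\mathrm{Var}(F_t)\le e^{-2t/L}\mathrm{Var}(F)=(p-1)^8\,\mathrm{Var}(F).$$

This proves the first claim.

For the second claim, assume $F>0$. Let $q(u)=1+(p-1)e^{u/(4L)}$, so that $q(0)=p$ and $q(t)=2$. Put $Y_u=\|F_u\|_{q(u)}^4$ and $g=F_u^{q/2}$. Hölder's inequality and the weighted AM–GM inequality give

$$(E_vF_u)^q\le\big((E_vg)^2\big)^{q-1}\big(E_vg^2\big)^{2-q}\le E_vg^2-(q-1)\mathrm{Var}(g\mid x_{-v}).$$

Let $\theta_v=\mu((E_vF_u)^q)/\mu(g^2)\le1$. A ring of $v$ multiplies $Y_u$ by $\theta_v^{4/q}\le\theta_v$. The last display and the log-Sobolev inequality yield

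$$\sum_v(1-\theta_v)\ge\frac{q-1}L\cdot\frac{\mathrm{Ent}(g^2)}{\mu(g^2)}.$$

Between rings, (2) shows that $Y_u$ grows at relative rate

$$\frac{4q'}{q^2}\cdot\frac{\mathrm{Ent}(g^2)}{\mu(g^2)}\le\frac{q-1}L\cdot\frac{\mathrm{Ent}(g^2)}{\mu(g^2)}.$$

So the bounded process $Y_u$ has nonpositive drift, and $\mathbb EY_t\le Y_0$. ∎

*Proof of Theorem 4.2.* We first represent a sample by independent randomness. Draw $z\sim\mu$. Resample the features $v_N,\dots,v_1$ in this order, each from its conditional law given its neighbors, and call the result $x$. Given the schedule, $x\sim\mu$ and $\mathbb E[F(x)\mid z]=PF(z)$.

Implement each update by comparing a conditional probability with a fresh uniform number, and let $\omega_v$ collect the numbers used at $v$. Given $z$ and the schedule, the $\omega_v$ are independent. They can be taken finitely valued, because only finitely many conditional probabilities occur.

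Say that $v$ *reaches* $i$ if the vertices of some walk from $v$ to $i$ are updated in the order of the walk. The value $x_i$ can depend on $\omega_v$ only if $v$ reaches $i$. Let $R_v$ be the least radius such that the graph ball $B_v=B(v,R_v)$ contains everything that $v$ reaches.

There are at most $k^r$ walks of $r$ steps from $v$. For a fixed sequence of $r$ vertices, the expected number of occurrences as a subsequence of the updates is $t^r/r!$. Hence

$$\Pr[R_v\ge r]\le(kt)^r/r!.\tag{6}$$

We next apply OSSS with $z$ and the schedule fixed. Compute $f(x)$ by simulating $T$: when $T$ tests $i$, read every $\omega_v$ with $i\in B_v$. This procedure reads $\omega_v$ with probability $PQ_{B_v}(z)$.

The features outside $B_v$ do not depend on $\omega_v$. So $\mathbb E_\mu[f\mid x_{B_v^c}]$ is a predictor of $f(x)$ from $\omega_{-v}$, and the influence of $\omega_v$ is at most $PG_{B_v}(z)$.

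Apply Lemma 3.1, and average over $z$ and the schedule. With the first part of Lemma A.3 and Cauchy–Schwarz, this gives

$$\tfrac12\mathrm{Var}(f)\le\sum_v\sum_{r\ge0}\mathbb E\Big[\mathbf 1\{R_v=r\}\,\|PQ_{B(v,r)}\|_2\,\|PG_{B(v,r)}\|_2\Big].$$

Now use Hölder's inequality with exponents $2,4,4$, together with (6) and the second part of Lemma A.3:

$$\tfrac12\mathrm{Var}(f)\le\sum_{r\ge0}\sqrt{\frac{(kt)^r}{r!}}\;\sum_v\|Q_{B(v,r)}\|_p\,\|G_{B(v,r)}\|_p.$$

It remains to bound the norms. A ball $B$ of radius $r$ has at most $(k+1)^r$ vertices. Applying (3) to each pinning of $B^c$ gives $\mu(G_B)\le L(k+1)^r\tau$. Since $0\le G_B\le Q_B\le1$ and $1/p=1-\gamma/2$,

$$\|Q_B\|_p\|G_B\|_p\le\big(\mu(Q_B)\mu(G_B)\big)^{1-\gamma/2}\le\mu(Q_B)\,\mu(G_B)^{1-\gamma}\le\mu(Q_B)\,L(k+1)^r\tau^{1-\gamma}.$$

Each feature lies in at most $(k+1)^r$ of the balls $B(v,r)$, so $\sum_v\mu(Q_{B(v,r)})\le(k+1)^r\Delta$. Therefore

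$$\tfrac12\mathrm{Var}(f)\le L\Delta\tau^{1-\gamma}\sum_{r\ge0}(k+1)^{2r}\sqrt{\frac{(kt)^r}{r!}}\le\sqrt2\,L\,e^{(k+1)^5t}\,\Delta\tau^{1-\gamma}.$$

The last step is Cauchy–Schwarz with weights $2^{-r/2}$. Since $e^{(k+1)^5t}\le(2/\gamma)^K$, the theorem follows. ∎

### A.3 Proof of Theorem 4.3 (Gaussian Features)

Let $V$ be the set of Gaussian features. Rescale them by a common factor so that their covariance $\Sigma$ satisfies $I\preceq\Sigma\preceq\chi I$. Then $x_V$ has the law of $y+\zeta$, where $y\sim N(m_0,C_0)$ with $C_0=\Sigma-I$, and $\zeta$ is an independent standard Gaussian vector. Let $\varphi$ be the standard normal density, and put

$$\Gamma=\sqrt{\chi\Delta\,\tau\ln(1/\tau)}.$$

Note that $\Gamma\ge\tau$, because $\tau\le\min(\Delta,1/4)$.

**Step 1: Generating the features.** We generate $x$ so that a small change of $y_j$ usually leaves $x_j$ unchanged. For $j\in V$, let $U_j=(r_j,a_j)$, where $r_j>0$ has density $2r^2\varphi(r)$ and $a_j$ is uniform on $[0,1)$. Let $X_j(y,U)$ be the unique point of the lattice $\Lambda_j=2r_j(a_j+\mathbb Z)$ in the interval $[y_j-r_j,\,y_j+r_j)$.

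For fixed $y$, the difference $X_j-y_j$ has density $\int_{|z|}^\infty r\varphi(r)\,dr=\varphi(z)$ at $z$. For $j\notin V$, let $X_j=U_j$ have the law of $x_j$. With all these sources of randomness independent, $x=X(y,U)$ has law $\mu$. Put $F(y,U)=f(X(y,U))$.

**Step 2: Resampling one direction.** Suppose $y=\bar y+\xi w$ and $y'=\bar y+\xi'w$, where $w$ is a fixed vector with $|w|^2\le\chi$. Suppose also that $\bar y,\xi,\xi',U$ are independent, that $\xi,\xi'$ are standard normal, and that $y\sim N(m_0,C_0)$. We claim that

$$\Pr[F(y,U)\ne F(y',U)]\le6\Gamma.\tag{7}$$

Join $y$ to $y'$ by the path

$$y(\alpha)=\bar y+(\xi\cos\alpha+\xi'\sin\alpha)\,w,\qquad 0\le\alpha\le\pi/2.$$

At each $\alpha$, the point $y(\alpha)$ has law $N(m_0,C_0)$. Its velocity is $w$ times a standard normal that is independent of $(y(\alpha),U)$.

Along the path, $X_j$ changes only when $y_j(\alpha)+r_j\in\Lambda_j$, and it then jumps between the values $y_j(\alpha)\pm r_j$. Almost surely there are finitely many jumps, and no two features jump at the same time.

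Let $\psi_j(\alpha)$ indicate that these two values give different outputs of $f$ when the other features equal $X_{-j}(y(\alpha),U)$. This indicator does not depend on $a_j$. The lattice has spacing $2r_j$ and a uniform shift. Averaging over $a_j$ first, the expected number of jumps of $X_j$ that change $F$ is at most

$$\mathbb E\int_0^{\pi/2}\frac{|\dot y_j(\alpha)|}{2r_j}\,\psi_j(\alpha)\,d\alpha\le\frac\pi4\,|w_j|\;\mathbb E\big[|\zeta_j|\,\mathbf 1_{E_j}\big].$$

Here $E_j$ is the event that, in the representation $x_V=y+\zeta$, replacing $\zeta_j$ by $-\zeta_j$ changes $f$. The inequality uses $2r^2\varphi(r)/(2r)=r\varphi(r)$ and the symmetry of $E_j$ in $\zeta_j$.

The two inputs compared in $E_j$ both have law $\mu$, and they share $x_{-j}$. On $E_j$, one of them disagrees with the majority label given $x_{-j}$. Each does so with probability at most $2\mathrm{Inf}_j$, so $\Pr[E_j]\le4\mathrm{Inf}_j$.

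With $u=\sqrt{2\ln(1/\mathrm{Inf}_j)}$, it follows that

$$\mathbb E[|\zeta_j|\mathbf 1_{E_j}]\le u\Pr[E_j]+2\varphi(u)\le7\,\mathrm{Inf}_j\sqrt{\ln(1/\mathrm{Inf}_j)}.$$

Features with $\mathrm{Inf}_j=0$ contribute nothing. The function $a\ln(1/a)$ increases on $[0,1/4]$, and $\sum_j\mathrm{Inf}_j\le\Delta$. So Cauchy–Schwarz gives

$$\sum_j|w_j|\,\mathrm{Inf}_j\sqrt{\ln(1/\mathrm{Inf}_j)}\le\Gamma.$$

Since $7\pi/4<6$, this proves (7).

**Step 3: The hybrids.** Run $T$ on $x=X(y,U)$, revealing the exact value of a feature when it is first tested. Let $\mathcal F_t$ record the first $t$ revealed features and their values. Given $\mathcal F_t$, the vector $y$ is Gaussian, say $N(m_t,C_t)$. The $U_j$ of the unrevealed features keep their original joint law and remain independent of $y$.

Suppose feature $i\in V$ is revealed next. Let $\xi_{t+1}$ be $x_i$ standardized by its conditional mean and variance given $\mathcal F_t$. Gaussian conditioning gives

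$$m_{t+1}=m_t+\xi_{t+1}w_{t+1},\qquad C_{t+1}=C_t-w_{t+1}w_{t+1}^\top,$$

where $w_{t+1}$ is $\mathcal F_t$-measurable. Since $w_{t+1}w_{t+1}^\top\preceq C_0$, we have $|w_{t+1}|^2\le\chi$. If $i\notin V$, put $w_{t+1}=0$ and $\xi_{t+1}=0$.

Take fresh standard normals $\xi_1',\xi_2',\dots$, and define

$$y^t=y+\sum_{r\le t}(\xi_r'-\xi_r)w_r=m_0+(y-m_t)+\sum_{r\le t}\xi_r'w_r.$$

Let $U^t$ be $U$ with the entries of the first $t$ revealed features taken from an independent copy. After $T$ halts, keep $\mathcal F_t$, $y^t$ and $U^t$ constant.

Given $\mathcal F_t$, the covariance of $y^t$ is $C_t+\sum_{r\le t}w_rw_r^\top=C_0$. Hence, given $\mathcal F_t$, the pair $(y^t,U^t)$ has the original law of $(y,U)$. Since $f(x)$ is $\mathcal F_n$-measurable, $F(y^n,U^n)$ is an independent copy of $F(y^0,U^0)=f(x)$. The two differ with probability $2\mathrm{Var}(f)$.

**Step 4: One hybrid step.** Condition on $\mathcal F_t$, and suppose that $T$ reveals another feature $i$.

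First pass from $(y^t,U^t)$ to $(y^t,U^{t+1})$. This resamples $U_i$, so it changes $F$ with probability

$$2\,\mathbb E\,\mathrm{Var}(F\mid y,U_{-i})\le2\,\mathrm{Inf}_i\le2\Gamma.$$

The first inequality holds because $x_{-i}$ is a function of $(y,U_{-i})$.

Next pass to $(y^{t+1},U^{t+1})$. Nothing changes if $i\notin V$. Otherwise put

$$\bar y=m_0+(y-m_{t+1})+\sum_{r\le t}\xi_r'w_r,$$

so that $y^t=\bar y+\xi_{t+1}w_{t+1}$ and $y^{t+1}=\bar y+\xi_{t+1}'w_{t+1}$.

The Gaussian residual $y-m_{t+1}$ is independent of $\xi_{t+1}$. Also, $U^{t+1}$ no longer contains $U_i$, so it is independent of $(\bar y,\xi_{t+1},\xi'_{t+1})$. Thus (7) applies, and $F$ changes with probability at most $6\Gamma$.

The expected number of revealed features is at most $\Delta$. Summing over the steps gives $2\mathrm{Var}(f)\le8\Gamma\Delta$, which is the theorem. ∎

### A.4 Proof of Lemma 4.8 (Redundant Block)

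Let $Z$ be the partition function, and let $Z_0$ be the total weight of the configurations with $|\sum_iz_i|\le2$. We must show that $Z_0/Z$ is exponentially small. Here $H$ denotes Shannon entropy in nats, and $H_u$ is the entropy of a $\pm1$ variable of mean $u$. Thus $H_u=\ln2-u^2/2+O(u^4)$.

**Case (a).** Give $z$ the weight $\exp(\frac\lambda{2N}(\sum_iz_i)^2)$. The interaction matrix has eigenvalues $0$ and $\lambda$, and $Z_0\le2^Ne^{2\lambda/N}$.

The Gibbs variational principle, applied to independent spins of mean $u$, gives $\ln Z\ge N(\lambda u^2/2+H_u)$. Since $\lambda>1$, the bracket exceeds $\ln2$ for a small fixed $u>0$.

**Case (b).** Let the multigraph be the union of $k$ independent uniform perfect matchings. Fix $z$ with $|\sum_iz_i|\le2$.

For one random matching, the expectation of $\prod_{ij}e^{\beta z_iz_j}$ equals the average of the same product for a fixed matching, taken over all configurations with the same sum as $z$. These configurations make up at least a $1/(3N)$ fraction of the cube. The average over the whole cube is $(\cosh\beta)^{N/2}$. Hence

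$$\mathbb EZ_0\le(3N)^k\,2^N(\cosh\beta)^{kN/2}.$$

The expected number of parallel pairs of edges is at most $k^2/2$. By Markov's inequality, some outcome has $Z_0\le3\,\mathbb EZ_0$ and at most $2k^2$ parallel pairs. Fix such an outcome.

Ruozzi (2012) proved that the partition function of a binary model with log-supermodular factors is at least its Bethe approximation. For our $k$-regular ferromagnet, this means that every distribution $\pi$ on $\{\pm1\}^2$ with both means equal to $u$ satisfies

$$\frac{\ln Z}N\ge\frac k2\big(\beta\,\mathbb E_\pi[aa']+H(\pi)\big)-(k-1)H_u.$$

Take $\pi(a,a')=\frac14(1+u(a+a')+\theta aa')$ with $\theta=\tanh\beta$, and call the right side $\phi(u)$. Direct differentiation gives

$$\phi(0)=\ln2+\frac k2\ln\cosh\beta,\qquad\phi'(0)=0,\qquad\phi''(0)=k-1-\frac k{1+\theta}=\frac{(k-1)\theta-1}{1+\theta}>0.$$

So $\phi(u)>\phi(0)$ for a small fixed $u>0$, and

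$$Z_0/Z\le3(3N)^ke^{-N(\phi(u)-\phi(0))}.$$

Finally, delete at most $2k^2$ edges to make the graph simple. This changes every probability by a factor of at most $e^{4\beta k^2}$. ∎
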